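\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs}
\usepackage{algorithm,algpseudocode}

\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\begin{IEEEproof}}{\end{IEEEproof}}
\newcommand{\Out}{\operatorname{Out}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\bz}{\boldsymbol z}

\begin{document}

\title{The Sharp Value of Small Deception in Smooth, Strongly Monotone Stackelberg Hierarchies with Insiders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A defender leads $k$ stages of followers, such as an insider and then a group of attackers, and may falsify the utility functions they perceive by at most $\rho$. We determine what the best such lie is worth as $\rho\to0$, in smooth games whose stage games are strongly monotone and have interior equilibria. Suppose that lies have $m\ge2$ bounded derivatives, and that along some chain of players from the defender to the last stage, each has a first-order stake in the next. Then the gain has exact order $\rho^{\alpha}$, where $\alpha=1-k/m$ for $k<m$ and $\alpha=2^{m-1-k}/m$ for $k\ge m$, under both optimistic and pessimistic tie-breaking. A lie about a single last-stage follower attains this order, although it vanishes on the path of play. If the Nash equilibria of the true game are regular, an outcome that is also a Hyper Nash equilibrium gains only $O(\rho^{1-1/m})$. Under these assumptions, for $k\ge2$ and small $\rho$, no optimal deception is therefore a Hyper Nash equilibrium. For three parties and continuous lies, we reduce the defender's problem to a scalar maximization, up to an error $O(\sqrt\rho)$. At a unique, nondegenerate interior optimum where the insider's action matters to the defender, the gain has order $\rho^{1/4}$, $\rho^{1/3}$ or $\rho^{1/2}$, and we find the leading constant in the first two cases.
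\end{abstract}

\begin{IEEEkeywords}
Multilevel Stackelberg game; insider; Deception Stackelberg equilibrium; Hyper Nash equilibrium; sensitivity analysis
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{M}{any} security problems involve a defender, outside attackers, and an insider who acts between them. Xin, Xu and Hong \cite{XXH} model deception in this setting as a three-party Stackelberg game, in which the defender chooses its action together with the utilities that its followers perceive. An optimal choice is a Deception Stackelberg equilibrium (DSE), called strong (SDSE) or weak (WDSE) according to how the followers break ties.

Followers may fail to observe earlier moves. Play is then simultaneous, and the relevant solution is the Hyper Nash equilibrium (HNE). The aim of \cite{XXH} is a deception that is optimal and also robust to this loss of hierarchy, that is, a DSE that is an HNE. That paper gives a test for this consistency when the defender has finitely many lies and the insider's utility does not involve the attackers. It leaves convex deception sets to future work. The test does not say how much the best lie gains, or how much of the gain a robust defender must give up.

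We answer both questions for a defender who may tell any sufficiently small lie. The answers depend on whether the insider cares what the attackers do. An attacker's utility is flat at its optimum, so a lie of size $\rho$ can move its action by $\sqrt\rho$. An insider with a stake in that action gains or loses an amount of order $\sqrt\rho$. The lie may depend on the insider's move, so this amount can be used as a reward or a penalty, and it moves the insider by $\rho^{1/4}$. The second step works only because the attackers observe the insider. Thus most of the value of deception comes from the same hierarchy whose loss the defender wants to guard against.

\subsection{Contributions}

All results concern smooth games in which each stage game, given the equilibrium replies of later stages, is strongly monotone and has an interior equilibrium (Assumption~\ref{as:reg}). The game is fixed and $\rho$ is small.

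\begin{enumerate}
\item We find the exact order of the value of deception for every depth $k$ and every integer smoothness $m\ge2$ of the lies (Theorem~\ref{th:main}). Starting from exponent $1$, each stage subtracts $1/m$ or halves the exponent, whichever leaves more. The upper bound needs no further assumption. The matching lower bound holds in \emph{every} game that has a chain of first-order stakes, a condition that an arbitrarily small perturbation ensures. Our lie changes one utility, keeps every subgame equilibrium unique, and vanishes on the path of play.

\item We show that optimality and robustness are then incompatible (Theorem~\ref{th:cons}). If the true Nash equilibria are regular, a consistent deception gains $O(\rho^{1-1/m})$. With $k\ge2$ and a chain of stakes, this is a vanishing fraction of the optimal gain, even when the true Stackelberg and Nash equilibria coincide.

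\item For one insider, $N$ attackers and continuous lies, we compute the SDSE and WDSE values up to $O(\sqrt\rho)$ and give an explicit lie with that accuracy (Theorem~\ref{th:three}). No condition on stakes is needed. At a unique, nondegenerate interior optimum where the insider's action matters to the defender, the exponent is $1/4$, $1/3$ or $1/2$ (Corollary~\ref{co:tri}).
\end{enumerate}

\subsection{Related work}

The coincidence of Stackelberg and Nash strategies is studied for two-player security games in \cite{KYKCT} and for three-player games in \cite{XCCHQ}. The hypergame treatment of deception that we use follows \cite{CCH,XXH}. Our results do not contradict \cite{XXH}. The insider there has a utility that is affine in its own action and independent of the attackers, so it has no stake in them and falls outside Assumption~\ref{as:reg}. Section~\ref{sec:grid} shows what happens when a stake is added. For finite two-player games, \cite{BGH} characterizes the outcomes that a follower can induce by an unrestricted lie about its own utility.

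On the side of sensitivity, \cite{Bor} proves upper hemicontinuity of subgame-perfect outcomes. For finite two-player games, \cite{GHWX} bounds the leader's loss linearly in the follower's suboptimality, given a positive inducibility gap. The complexity of multilevel problems with near-optimal followers is studied in \cite{BAB}, and \cite{STT} proves asymptotic convergence when lower levels are solved approximately. It is known that the order of the derivatives in the optimality conditions grows with depth; see, for example, \cite{Khan}. To our knowledge, matching bounds for a fixed hierarchy in terms of depth and smoothness have not been given.

Several of our ingredients are classical. The square-root estimate for one stage is standard in optimization \cite{BS}, and iterating it to get the upper bound $\rho^{2^{-k}}$ is elementary. A similar iteration appears in error bounds for matrix inequalities \cite{Sturm}. Incentives that vanish at a target and have a prescribed slope there come from incentive Stackelberg theory \cite{HLO}. Rewarding one action and punishing all others is familiar from repeated games \cite{Abreu}. What is new is that these incentives can be delivered through a chain of self-interested followers by one much smaller lie, and that doing so is optimal.

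\section{Hierarchical Deception Game Model}

\subsection{Notation and Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm and $e_i$ for a coordinate vector. For a function on a box, $\|f\|_{C^p}$ is the largest sup norm of its partial derivatives of orders $0,\dots,p$. Constants $C$, $c$, and those in $O(\cdot)$ may depend on the game and on $m$, but not on $\rho$, the lie or the history. We use two standard facts.

\textbf{Monotone games} \cite{FP}: Let players choose $w_i$ from compact intervals, with $C^1$ utilities $u_i$ and pseudogradient $F=(-\partial u_i/\partial w_i)_i$. Suppose $F$ is $\mu$-strongly monotone, meaning $\langle F(w)-F(w'),w-w'\rangle\ge\mu\|w-w'\|^2$. Then there is exactly one pure Nash equilibrium, and any zero of $F$ is that equilibrium. Every pure equilibrium of a second game with pseudogradient $\tilde F$ lies within $\sup\|F-\tilde F\|/\mu$ of it.

\textbf{Interpolation} \cite[Appendix A]{Hor}: On a fixed box, for integers $0\le p\le r$ with $r\ge1$,
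\begin{equation}\label{eq:interp}
\|f\|_{C^p}\le C\,\|f\|_{C^0}^{1-p/r}\,\|f\|_{C^r}^{p/r}.
\end{equation}

\subsection{Deception Game Model}

The defender $X$ first chooses $x$ from a compact interval. Finitely many followers then move in stages $S_1,\dots,S_k$. Follower $i$ chooses $w_i$ from a compact interval. The members of $S_j$ move simultaneously, after observing the history $h^j=(x,w^1,\dots,w^{j-1})$, where $w^l=(w_i)_{i\in S_l}$. An outcome is a full history $w=h^{k+1}$, and $\Omega$ is the box of outcomes. The true utilities $U_X$ and $U_i$ are $C^\infty$ on a neighborhood of $\Omega$. The three-party game is the case $k=2$, with an insider $S_1=\{Y\}$ and attackers $S_2=\{1,\dots,N\}$.

We define honest play by backward induction. Let $\Phi_{k+1}(w)=w$. Given the map $\Phi_{j+1}$ from histories to outcomes, put
\[
u_i(h^j,w^j)=U_i\big(\Phi_{j+1}(h^j,w^j)\big)\quad(i\in S_j),\qquad
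F_j=(-\partial u_i/\partial w_i)_{i\in S_j}.
\]

\begin{assumption}\label{as:reg}
There is $\mu>0$ such that, for $j=k,\dots,1$ and every history $h^j$, the map $F_j(h^j,\cdot)$ is $\mu$-strongly monotone and has a zero $\phi_j(h^j)$ in the interior of the action box of stage $j$.
\end{assumption}

The recursion continues with $\Phi_j(h^j)=\Phi_{j+1}(h^j,\phi_j(h^j))$. All these maps are smooth by the implicit function theorem. By compactness, $\phi_j$ stays a positive distance from the boundary. The defender's honest utility and value are
\[
\hat U(x)=U_X(\Phi_1(x)),\qquad V^*=\max_x\hat U(x).
\]

A \emph{lie} is a family $\theta=(\theta_i)$ of functions on $\Omega$, one for each follower. As in \cite{XXH}, the followers are unaware of it, and they play the game with utilities $U_i+\theta_i$. We consider the convex deception sets
\begin{align*}
\Theta_0(\rho)&=\{\theta:\ \text{each $\theta_i$ is continuous and }\|\theta_i\|_{C^0}\le\rho\},\\
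\Theta_m(\rho)&=\{\theta\in\Theta_0(\rho):\ \text{each $\theta_i$ is $C^m$ and }\|\theta_i\|_{C^m}\le1\},\qquad m=2,3,\dots
\end{align*}
Throughout, $m\in\{0,2,3,\dots\}$. Let $\Out(x,\theta)$ be the set of outcomes of pure subgame-perfect equilibria of the perceived game after $x$.

\begin{definition}
The SDSE and WDSE values are
\[
V^{\rm S}_m(\rho)=\sup_{x,\theta}\ \sup_{w\in\Out(x,\theta)}U_X(w),\qquad
V^{\rm W}_m(\rho)=\sup_{x,\theta}\ \inf_{w\in\Out(x,\theta)}U_X(w),
\]
where $\theta\in\Theta_m(\rho)$ and $\Out(x,\theta)\ne\emptyset$. A pair $(\theta,w)$ with $\theta\in\Theta_m(\rho)$ and $w\in\Out(x,\theta)$ is an \emph{$\epsilon$-DSE} if $U_X(w)\ge V_m^{\rm W}(\rho)-\epsilon$.
\end{definition}

Clearly $V^*\le V_m^{\rm W}\le V_m^{\rm S}$. An $\epsilon$-DSE exists for each $\epsilon>0$, and the notion includes every SDSE, WDSE and $\epsilon$-WDSE in the sense of \cite{XXH}.

\begin{definition}
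An outcome $w$ is an \emph{HNE} under $\theta$ if, with all other actions held fixed, $x$ maximizes $U_X$ and each $w_i$ maximizes $U_i+\theta_i$. The pair $(\theta,w)$ is \emph{consistent} if in addition $w\in\Out(x,\theta)$.
\end{definition}

An HNE under $\theta=0$ is a Nash equilibrium of the true simultaneous game. Call it \emph{regular} if each player at an endpoint has nonzero marginal utility, and the matrix $(\partial^2U_i/\partial w_i\partial w_l)_{i,l}$ over the remaining players is nonsingular. Here the defender counts as a player, with $w_X=x$.

\begin{assumption}\label{as:nash}
Every Nash equilibrium of the true simultaneous game that has the form $\Phi_1(x)$ is regular.
\end{assumption}

It remains to define stakes. Select one player $i_j\in S_j$ from each stage and put $i_0=X$. Adding $\tau w_{i_j}$ to $u_{i_j}$ moves the equilibrium of stage $j$ to the solution $Z_j(h^j,\tau)$ of
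\begin{equation}\label{eq:tilt}
F_j\big(h^j,Z_j(h^j,\tau)\big)=\tau e_{i_j}.
\end{equation}
For small $|\tau|$, uniformly in $h^j$, this solution is interior and smooth, and $Z_j(h^j,0)=\phi_j(h^j)$. For a player $i$ who moves before stage $j$, define
\begin{equation}\label{eq:stake}
P^j_i(h^j,\tau)=U_i\big(\Phi_{j+1}(h^j,Z_j(h^j,\tau))\big),\qquad
E_j(h^j)=\partial_\tau P^j_{i_{j-1}}(h^j,0).
\end{equation}
We call $E_j$ the \emph{stake} of $i_{j-1}$ in $i_j$. It is the rate at which $i_{j-1}$ benefits when $i_j$ is nudged.

\begin{assumption}[Chain of stakes]\label{as:chain}
For some maximizer $x^*$ of $\hat U$ and some choice of $i_1,\dots,i_k$, the stakes $E_1,\dots,E_k$ are nonzero at the histories along $\Phi_1(x^*)$.
\end{assumption}

\begin{remark}
Assumption~\ref{as:chain} can always be achieved by an arbitrarily small change of the true game. Let $d_j=\partial_\tau Z_j(h^j,0)\neq0$, evaluated along $\Phi_1(x^*)$, and add $\epsilon\langle d_j,w^j-\phi_j(h^j)\rangle$ to $U_{i_{j-1}}$. This leaves $\hat U$, every $F_l$ and the other stakes unchanged, and it adds $\epsilon\|d_j\|^2$ to $E_j$ on that path.
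\end{remark}

We address two problems: finding $V^{\rm S}_m(\rho)$ and $V^{\rm W}_m(\rho)$ for small $\rho$, and deciding whether a consistent deception can approach them.

\section{Value and Consistency of Equilibria}

\subsection{The value of deception}

For $m\ge2$, define $\alpha_0=1$ and $\alpha_{n+1}=\max\{\alpha_n-1/m,\ \alpha_n/2\}$. Equivalently,
\begin{equation}\label{eq:alpha}
\alpha_n=\begin{cases}1-n/m,& n\le m-1,\\ 2^{\,m-1-n}/m,& n\ge m-1.\end{cases}
\end{equation}
For $m=0$, set $\alpha_n=2^{-n}$, as for $m=2$. Table~\ref{tab:alpha} lists the first values.

\begin{table}[htbp]
\centering
\caption{The exponent $\alpha_k$. Three-party games have $k=2$.}\label{tab:alpha}
\begin{tabular}{lcccc}
\toprule
 & $k=1$ & $k=2$ & $k=3$ & $k=4$\\ \midrule
$m=0$ or $2$ & $1/2$ & $1/4$ & $1/8$ & $1/16$\\
$m=3$ & $2/3$ & $1/3$ & $1/6$ & $1/12$\\
$m=4$ & $3/4$ & $1/2$ & $1/4$ & $1/8$\\ \bottomrule
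\end{tabular}
\end{table}

We begin with the estimate for a single stage.

\begin{lemma}\label{le:sqrt}
Under Assumption~\ref{as:reg}, fix $h^j$. Let $w^j$ be a pure Nash equilibrium of a game among the players of $S_j$ whose utilities differ from $u_i(h^j,\cdot)$ by at most $\epsilon$ everywhere. Then $\|w^j-\phi_j(h^j)\|\le C\sqrt\epsilon$.
\end{lemma}
\begin{proof}
Let $d=\phi_j(h^j)-w^j$, and let $L\ge\mu$ bound all $|\partial^2u_i/\partial w_i^2|$. For $s\in[0,1]$, the deviation from $w_i$ to $w_i+sd_i$ is feasible, so it raises $u_i$ by at most $2\epsilon$. Apply Taylor's formula and sum over $i$:
\[
2|S_j|\epsilon\ \ge\ -s\langle F_j(h^j,w^j),d\rangle-\tfrac12Ls^2\|d\|^2\ \ge\ (s\mu-\tfrac12Ls^2)\|d\|^2 .
\]
Now take $s=\mu/L$.
\end{proof}

Our main result follows. Its proof is in Appendix~\ref{ap:main}.

\begin{theorem}\label{th:main}
Under Assumption~\ref{as:reg}, there are $C,c>0$ such that the following hold for all sufficiently small $\rho$.
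\begin{enumerate}
\item For every $\theta\in\Theta_m(\rho)$, every $x$ and every $w\in\Out(x,\theta)$, we have $\|w-\Phi_1(x)\|\le C\rho^{\alpha_k}$.
\item If Assumption~\ref{as:chain} also holds, then
\[
V^*+c\rho^{\alpha_k}\ \le\ V_m^{\rm W}(\rho)\ \le\ V_m^{\rm S}(\rho)\ \le\ V^*+C\rho^{\alpha_k}.
\]
The lower bound is achieved by a $C^\infty$ lie with three properties:
\begin{enumerate}
\item it changes only the utility of the last-stage player $i_k$;
\item the perceived game satisfies Assumption~\ref{as:reg} with $\mu/2$ in place of $\mu$;
\item it vanishes identically on the subgame reached after stage $1$ has made its equilibrium move.
\end{enumerate}
\end{enumerate}
\end{theorem}

By (b), the gain does not rely on ties or on a loss of concavity. By (c), every follower receives exactly the utility it expected. When $k\ge2$, the follower whose utility is falsified plays a true best response in a subgame that it perceives correctly. The lie concerns only what would have happened had stage $1$ acted differently.

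\begin{remark}
The theorem also limits equilibrium computation. The true and perceived games in part 2 both satisfy Assumption~\ref{as:reg}, and their values differ by at least $c\rho^{\alpha_k}$. If one attacker's utility is known only up to an error in $\Theta_m(\rho)$, then no method can guarantee an error below $c\rho^{\alpha_k}/2$ in the Stackelberg value.
\end{remark}

\subsection{Inconsistency between DSE and HNE}

A consistent deception obeys the bound for a single stage of followers, whatever the depth.

\begin{theorem}\label{th:cons}
Under Assumptions~\ref{as:reg} and~\ref{as:nash}, there is $C$ such that, for all small $\rho$, every consistent pair $(\theta,w)$ with $\theta\in\Theta_m(\rho)$ satisfies
\begin{equation}\label{eq:cons}
U_X(w)\le V^*+C\rho^{\alpha_1}.
\end{equation}
If moreover $k\ge2$ and Assumption~\ref{as:chain} holds, there is $c>0$ such that, for all small $\rho$, no $\epsilon$-DSE with $\epsilon\le c\rho^{\alpha_k}$ is an HNE. In particular, no SDSE or WDSE is an HNE.
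\end{theorem}
\begin{proof}
If \eqref{eq:cons} fails, there are $\rho_n\to0$ and consistent pairs $(\theta^{(n)},w^{(n)})$ with $(U_X(w^{(n)})-V^*)/\rho_n^{\alpha_1}\to\infty$. Pass to a subsequence with $w^{(n)}\to w^\diamond$. The lies tend to zero uniformly, so $w^\diamond$ is a true Nash equilibrium. By Theorem~\ref{th:main}(1), $w^\diamond=\Phi_1(x^\diamond)$. Hence $w^\diamond$ is regular, all its follower actions are interior, and $U_X(w^\diamond)\le V^*$.

For each follower $i$ and large $n$,
\begin{equation}\label{eq:foc}
\frac{\partial U_i}{\partial w_i}(w^{(n)})=O(\rho_n^{\alpha_1}).
\end{equation}
For $m\ge2$, this follows from the first-order condition for $U_i+\theta_i^{(n)}$ and from \eqref{eq:interp}. For $m=0$, the deviations $w_i^{(n)}\pm\sqrt{\rho_n}$ raise $U_i$ by at most $2\rho_n$, and Taylor's formula gives \eqref{eq:foc}.

If $x^\diamond$ is an endpoint, then $\partial U_X/\partial x\ne0$ near $w^\diamond$, which forces $x^{(n)}=x^\diamond$ for large $n$. Otherwise $\partial U_X/\partial x$ vanishes at $w^{(n)}$. In both cases, the marginal utilities of the players who are interior at $w^\diamond$ vanish there, have a nonsingular Jacobian there, and are $O(\rho_n^{\alpha_1})$ at $w^{(n)}$. Therefore $\|w^{(n)}-w^\diamond\|=O(\rho_n^{\alpha_1})$. This gives $U_X(w^{(n)})\le V^*+O(\rho_n^{\alpha_1})$, a contradiction.

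The second statement follows from Theorem~\ref{th:main}(2), since $\alpha_k<\alpha_1$ for $k\ge2$.
\end{proof}

\section{Deception Design for Three Parties}

In this section $k=2$, the insider chooses $y$, the attackers choose $\bz\in\mathbb R^N$, and lies range over $\Theta_0(\rho)$. At $\bz=\phi_2(x,y)$, define the following functions of $(x,y)$:
\[
M=\mathrm J_{\bz}F_2,\qquad \sigma=\nabla_{\bz}U_Y,\qquad \nu=M^{-\top}\sigma,\qquad
\kappa=\sum_{i=1}^N\sqrt{M_{ii}}\,|\nu_i| .
\]
Here $\mathrm J_{\bz}$ is the Jacobian in $\bz$, and $\nu_i$ is the insider's stake in attacker $i$. When $y$ is omitted, these functions are evaluated at $y=\phi_1(x)$. At the same point, put
\[
q(x)=-\frac{\partial^2u_Y}{\partial y^2}\ge\mu,\qquad
a(x)=\frac{d}{dy}U_X(x,y,\phi_2(x,y)),\qquad
\Gamma(x)=|a(x)|\sqrt{\frac{8\kappa(x)}{q(x)}} .
\]
Assumption~\ref{as:chain} says exactly that $\Gamma>0$ at some maximizer of $\hat U$.

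Let $b_i(x,y,\bz_{-i})$ be attacker $i$'s true best response. Let $r_i=z_i-b_i$ be its deviation from it, and let $R_i\ge0$ be the resulting loss in $U_i$. These are continuous functions on $\Omega$. Algorithm~\ref{alg} uses them to build a lie under which the attackers reward the insider near a target $y^\circ$ and punish it elsewhere.

\begin{algorithm}[htbp]
\caption{Construction of an $O(\sqrt\rho)$-WDSE}\label{alg}
\begin{algorithmic}[1]
\Require budget $\rho$; constants $K_1,K_2\ge1$
\State Choose $x^\circ\in\arg\max_x\{\hat U(x)+\Gamma(x)\rho^{1/4}\}$ and set $T=\sqrt{8\kappa(x^\circ)/q(x^\circ)}\,\rho^{1/4}$.
\State If $T<K_2\sqrt\rho$, return $x^\circ$ and $\theta=0$.
\State $y^\circ\gets\phi_1(x^\circ)+(T-K_2\sqrt\rho)\sgn a(x^\circ)$
\State $\beta(y)\gets\max\{-1,\ 1-2|y-y^\circ|/\sqrt\rho\}$
\State $p_i(x,y)\gets2(1-K_1\sqrt\rho)\sqrt{\rho/M_{ii}(x,y)}\;\beta(y)\sgn\nu_i(x^\circ)$
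\State Return $x^\circ$, $\theta_Y=0$, and $\displaystyle\theta_i=\min\Big\{\rho,\ R_i-\rho+\frac{\rho^2}{1+(r_i-p_i)^2}\Big\}$ for $i=1,\dots,N$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:three}
In every three-party game satisfying Assumption~\ref{as:reg}, both $V_0^{\rm S}(\rho)$ and $V_0^{\rm W}(\rho)$ equal
\begin{equation}\label{eq:three}
\max_x\big\{\hat U(x)+\Gamma(x)\rho^{1/4}\big\}+O(\sqrt\rho)\qquad\text{as }\rho\to0.
\end{equation}
For suitable constants $K_1,K_2$ depending only on the game, and all small $\rho$, Algorithm~\ref{alg} returns a lie in $\Theta_0(\rho)$ that secures \eqref{eq:three} in every perceived equilibrium after $x^\circ$.
\end{theorem}

The proof is in Appendix~\ref{ap:three}. Since \eqref{eq:three} needs no condition on stakes, it also describes games in which Assumption~\ref{as:chain} fails.

\begin{corollary}\label{co:tri}
In a three-party game satisfying Assumption~\ref{as:reg}, suppose that $\hat U$ has a unique maximizer $x^*$, that it is interior, that $H=-\hat U''(x^*)>0$, and that $a(x^*)\ne0$. Let $G(\rho)$ be $V_0^{\rm S}(\rho)-V^*$ or $V_0^{\rm W}(\rho)-V^*$. With all quantities evaluated at $x^*$, and $\sigma'=d\sigma(x)/dx$:
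\begin{enumerate}
\item if $\sigma\ne0$, then $G(\rho)=\Gamma\rho^{1/4}+O(\sqrt\rho)$;
\item if $\sigma=0$ and $\sigma'\ne0$, then
\[
G(\rho)=(3+o(1))\Big(\frac{a^4\kappa_1^2}{2Hq^2}\Big)^{1/3}\rho^{1/3},\qquad
\kappa_1=\sum_i\sqrt{M_{ii}}\,\big|(M^{-\top}\sigma')_i\big|;
\]
\item if $\sigma=\sigma'=0$, then $c\sqrt\rho\le G(\rho)\le C\sqrt\rho$ for small $\rho$.
\end{enumerate}
In cases 1 and 2, if Assumption~\ref{as:nash} holds and $\rho$ is small, no SDSE or WDSE over $\Theta_0(\rho)$ is an HNE.
\end{corollary}
\begin{proof}
Put $\xi=x-x^*$. The maximizers in \eqref{eq:three} tend to $x^*$, and $\hat U(x)-V^*=-(H/2+o(1))\xi^2$ as $\xi\to0$.

In case 1, $\Gamma$ is Lipschitz near $x^*$. In case 3, $\kappa(x)=O(\xi^2)$. In both cases $\Gamma(x)\le\Gamma(x^*)+C|\xi|$, so moving away from $x^*$ gains only $O(\sqrt\rho)$. This proves case 1 and the upper bound in case 3.

In case 2, $\kappa(x)=\kappa_1|\xi|+O(\xi^2)$. Hence $\Gamma(x)=(K+o(1))\sqrt{|\xi|}$, where $K^2=8a^2\kappa_1/q$. The maximum of $-H\xi^2/2+K\rho^{1/4}\sqrt{|\xi|}$ is $\frac34K^{4/3}(2H)^{-1/3}\rho^{1/3}$, which is the stated expression.

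For the lower bound in case 3, play $x^*$ and falsify only the insider's utility. Put $y^\circ=\phi_1(x^*)+\sqrt{\rho/q}\,\sgn a$ and $\theta_Y=\max\{-\rho,\rho-2|y-y^\circ|\}$. The true loss from choosing $y^\circ$ is $\rho/2+o(\rho)<2\rho$, so every perceived optimum lies within $\rho$ of $y^\circ$. The defender gains $|a|\sqrt{\rho/q}-O(\rho)$.

The last statement follows from \eqref{eq:cons} with $\alpha_1=1/2$.
\end{proof}

\begin{remark}
Case 2 is relevant to games that are consistent without deception. Suppose $N=1$, $\partial_y\phi_2\ne0$, and $\Phi_1(x^*)$ is a Nash equilibrium. Comparing the insider's two first-order conditions gives $\sigma\,\partial_y\phi_2=0$, so the insider has no stake at $x^*$. Unless $\sigma'(x^*)$ vanishes too, the defender creates one by moving $x$ a distance of order $\rho^{1/6}$.
\end{remark}

\section{Application Scenarios}

\subsection{A chain of insiders}

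Let stage $j$ consist of player $j$ alone, let all actions lie in $[-4,4]$, and put
\[
U_X=-\tfrac12x^2+w_1,\qquad U_j=-\tfrac12w_j^2+w_{j+1}\ \ (j<k),\qquad U_k=-\tfrac12w_k^2 .
\]
All three assumptions hold. The honest Stackelberg outcome and the unique Nash equilibrium are both $0$. In any HNE under $\theta\in\Theta_0(\rho)$ we have $w_1^2/2\le2\rho$, so the defender receives at most $2\sqrt\rho$. In contrast,
\begin{equation}\label{eq:chain}
V_0^{\rm W}(\rho)\ge4(\rho/4)^{2^{-k}}\qquad\text{for all $k\ge1$ and }0<\rho<4 .
\end{equation}

To see this, put $A_j=4(\rho/4)^{2^{j-k}}$, so that $A_k=\rho$ and $A_{j-1}^2=4A_j$. Choose a constant $p_1\in(0,A_0)$. Given a continuous $p_j(w_1,\dots,w_{j-1})$ with $\max|p_j|<A_{j-1}$, choose $B$ with $\max p_j^2/4<B<A_j$, put $\epsilon=2B-\max p_j^2/2>0$, and define
\[
p_{j+1}=\min\Big\{B,\ \tfrac12w_j^2-B+\frac{\epsilon}{1+(w_j-p_j)^2}\Big\}.
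\]
Then $|p_{j+1}|\le B<A_j$. Also $-w_j^2/2+p_{j+1}\le\epsilon-B$, with equality exactly at $w_j=p_j$. Under the single lie $\theta_k=p_{k+1}$, backward induction gives $w_j=p_j$ at every history. Letting $p_1\to A_0$ proves \eqref{eq:chain}.

With five followers and $\rho=2^{-30}$, the WDSE value is at least $2$, while no HNE gives more than $2^{-14}$.

\subsection{False data injection in a microgrid}\label{sec:grid}

We take the microgrid model of \cite[Section V-B]{XXH} with its default parameters and make two changes. The salary is restricted to $x\in[0,2]$, and an insider who leaks bears an expected penalty that grows with the attack. With $y\in[0,1]$, $z_i\in[0,5]$, $N=3$, and an additive constant omitted,
\begin{align*}
U_X&=-x-1.5\,(1+y/2)\textstyle\sum_iz_i,\\
U_Y&=\big(3-x-0.5\textstyle\sum_iz_i\big)y+x,\\
U_i&=(1+y/2)z_i-\tfrac12(1+0.8x)z_i^2+0.2\,z_i\textstyle\sum_{l\ne i}z_l .
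\end{align*}
Put $D=0.6+0.8x$, the smallest eigenvalue of the symmetric matrix $M$. Each attacker honestly plays $(1+y/2)/D\in(0,5)$. Although $U_Y$ is affine in $y$, the function $u_Y$ is strongly concave, with
\[
q=1.5/D,\qquad \phi_1(x)=\tfrac23(3-x)D-1\in[0.2,\,0.875].
\]
So Assumption~\ref{as:reg} holds. At $y=\phi_1(x)$ we have $\nu_i=-y/(2D)$ and
\[
\Gamma(x)=\frac{4.5\,(1+y/2)}{D}\sqrt{8y\sqrt{1+0.8x}} .
\]
The derivative $\hat U'(x)=0.5+0.9/D^2-0.6(3-x)(1-2x)$ is positive, as one checks on $[0,\frac14]$, $[\frac14,\frac12]$ and $[\frac12,2]$. Hence $x^*=2$. By Theorem~\ref{th:three}, the best continuous lie gains $(\Gamma(2)+o(1))\rho^{1/4}$, where $\Gamma(2)\approx6.19$.

\section{Conclusion}

In smooth, strongly monotone hierarchies with interior equilibria and a chain of stakes, a small lie is worth exactly the order $\rho^{\alpha_k}$ given by \eqref{eq:alpha}. When the Nash equilibria are regular and $k\ge2$, insisting on consistency between DSE and HNE gives up all but a vanishing fraction of this gain. For three parties and continuous lies, a scalar maximization gives the value and an explicit lie up to $O(\sqrt\rho)$.

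We have not treated followers whose constraints are active in equilibrium. The exponents for deeper hierarchies with vanishing stakes also remain open.

\appendices

\section{Proof of Theorem~\ref{th:main}}\label{ap:main}

\subsection{Upper bound}

Fix $\theta\in\Theta_m(\rho)$ and a perceived equilibrium. Let $\tilde\phi_j(h^j)$ be its action at stage $j$, and let $\tilde\Phi_j(h^j)$ be its outcome from $h^j$. We prove two statements by induction on $n=0,\dots,k$:
\begin{itemize}
\item[(A)] $\sup\|\tilde\Phi_{k+1-n}-\Phi_{k+1-n}\|\le C\rho^{\alpha_n}$;
\item[(B)] if $n\le m-2$, then $\tilde\Phi_{k+1-n}$ is uniquely determined at every history, for every $x$, and its $C^{m-n}$ norm is at most $C$.
\end{itemize}
Both are trivial for $n=0$. Assume them for some $n<k$ and put $j=k-n$. The perceived utility of $i\in S_j$ in its stage game is $u_i+g_i$, where
\[
g_i=(U_i+\theta_i)\circ\tilde\Phi_{j+1}-U_i\circ\Phi_{j+1},\qquad |g_i|\le C\rho^{\alpha_n}.
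\]

\emph{Case $n\ge m-2$.} This includes all $n$ when $m\in\{0,2\}$. Here $\alpha_{n+1}=\alpha_n/2$, so Lemma~\ref{le:sqrt} gives $\|\tilde\phi_j-\phi_j\|\le C\rho^{\alpha_{n+1}}$. Statement (B) is vacuous for $n+1$.

\emph{Case $n\le m-3$.} Put $r=m-n\ge3$, so that $\alpha_n=r/m$. By (B), $\|g_i\|_{C^r}\le C$. Then \eqref{eq:interp} gives
\[
\|g_i\|_{C^1}\le C\rho^{(r-1)/m}=C\rho^{\alpha_{n+1}},\qquad \|g_i\|_{C^2}\le C\rho^{1/m}.
\]
By the second bound, the perceived pseudogradient $\tilde F_j$ is $\mu/2$-strongly monotone for small $\rho$, so $\tilde\phi_j$ exists and is unique. By the first, $\|\tilde\phi_j-\phi_j\|\le C\rho^{\alpha_{n+1}}$. In particular $\tilde\phi_j$ is interior and solves $\tilde F_j=0$. The map $\tilde F_j$ is bounded in $C^{r-1}$, and the inverse of its Jacobian in $w^j$ has norm at most $2/\mu$. Implicit differentiation therefore bounds $\tilde\phi_j$ in $C^{r-1}$. The same bound follows for $\tilde\Phi_j(h^j)=\tilde\Phi_{j+1}(h^j,\tilde\phi_j(h^j))$, which is (B) for $n+1$.

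In both cases, since $\Phi_{j+1}$ is Lipschitz,
\[
\|\tilde\Phi_j-\Phi_j\|\le\sup\|\tilde\Phi_{j+1}-\Phi_{j+1}\|+C\|\tilde\phi_j-\phi_j\|\le C\rho^{\alpha_{n+1}} .
\]
This is (A) for $n+1$. Taking $n=k$ proves part 1. Since $U_X$ is Lipschitz, the upper bound in part 2 follows.

\subsection{Lower bound}

As $\Theta_2(\rho)\subset\Theta_0(\rho)$, we may assume $m\ge2$. The plan is to make stage $j$ behave as if it had received a nudge $\tau_j$ in \eqref{eq:tilt}, by giving stage $j+1$ a smaller nudge $\tau_{j+1}$ that depends on $w^j$.

\emph{Step 1: scales.} Let $\gamma\in(0,1]$ be a constant to be fixed below. All constants $C$ in Steps 1--4 are independent of $\gamma$. Put $\ell_0=1$ and
\[
\ell_j=\rho^{\alpha_{k-j}-\alpha_{k+1-j}}\quad(1\le j\le k),\qquad
s_j=\gamma\rho^{\alpha_{k+1-j}}\quad(1\le j\le k+1).
\]
The difference $\alpha_n-\alpha_{n+1}=\min\{1/m,\alpha_n/2\}$ is positive, nonincreasing in $n$, and at most $\alpha_{n+1}$. Hence, for $\rho<1$,
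\begin{equation}\label{eq:scales}
s_{j+1}=s_j\ell_j,\qquad s_j\le\gamma\ell_j,\qquad 1\ge\ell_1\ge\dots\ge\ell_k=\rho^{1/m},\qquad s_{k+1}=\gamma\rho .
\end{equation}
Also $\ell_1\to0$ as $\rho\to0$.

\emph{Step 2: the lie.} We first choose some objects that do not depend on $\rho$.
\begin{itemize}
\item Let $I$ be a closed neighborhood of $x^*$ in the defender's interval such that $E_1,\dots,E_k$ are nonzero along $\Phi_1(x)$ for all $x\in I$.
\item Let $\zeta$ be a smooth function supported in $I$, with $\zeta(x^*)=\sgn E_1(x^*)$.
\item For $2\le j\le k$, let $Q_j$ be a smooth function of $h^j$ that equals $1/E_j$ on a neighborhood of the honest histories starting in $I$. Put $Q_{k+1}=E_{k+1}=1$.
\item Let $\chi_j:\mathbb R^{S_j}\to\mathbb R$ be smooth and supported in the unit ball, with $\chi_j(0)=0$ and $\nabla\chi_j(0)=e_{i_j}$.
\end{itemize}
Set $\tau_1(x)=s_1\zeta(x)$, and for $j=1,\dots,k$ define
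\begin{equation}\label{eq:rec}
\begin{aligned}
\psi_j(h^j)&=Z_j\big(h^j,\tau_j(h^j)\big),\\
\tau_{j+1}(h^j,w^j)&=\tau_j(h^j)\,Q_{j+1}(h^j,w^j)\,\ell_j\,\chi_j\!\Big(\frac{w^j-\psi_j(h^j)}{\ell_j}\Big).
\end{aligned}
\end{equation}
Inductively $|\tau_j|\le Cs_j$, so these functions are well defined and smooth for small $\rho$. The lie is $\theta_{i_k}=\tau_{k+1}$, with $\theta_i=0$ for all other $i$. This gives (a).

If $\tau_j(h^j)\ne0$, then $x\in I$ and $\|w^l-\phi_l(h^l)\|\le\ell_l+Cs_l$ for all $l<j$. Also $\|\psi_j-\phi_j\|\le Cs_j$. For small $\rho$, the history $(h^j,\psi_j(h^j))$ thus lies where $Q_{j+1}=1/E_{j+1}$. It follows that
\begin{equation}\label{eq:target}
\tau_{j+1}=0,\qquad \nabla_{w^j}\tau_{j+1}=\tau_jQ_{j+1}e_{i_j},\qquad \tau_jQ_{j+1}E_{j+1}=\tau_j
\qquad\text{at }w^j=\psi_j(h^j).
\end{equation}
These identities are trivial when $\tau_j(h^j)=0$, so they hold at every history.

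\emph{Step 3: the lie is admissible.} Write $D^p$ for any partial derivative of order $p$. We claim that
\begin{equation}\label{eq:der}
|D^p\tau_j|\le Cs_j\ell_{j-1}^{-p}\qquad(0\le p\le m,\ 1\le j\le k+1).
\end{equation}
This is clear for $j=1$. Assume it for $j$, and let $p\ge1$. By the chain rule, $D^p\psi_j$ is a sum of bounded derivatives of $Z_j$, each multiplied by a possibly empty product of derivatives of $\tau_j$ whose orders sum to at most $p$. Since $s_j\le1$, we get $\|D^p\psi_j\|\le C(1+s_j\ell_{j-1}^{-p})$. By \eqref{eq:scales}, the map $B_j=(w^j-\psi_j)/\ell_j$ then satisfies
\[
\|D^pB_j\|\le C\big(\ell_j^{-1}+(s_j/\ell_j)\ell_{j-1}^{-p}\big)\le C\ell_j^{-p}.
\]
The chain rule gives $|D^p(\chi_j\circ B_j)|\le C\ell_j^{-p}$, and this also holds for $p=0$. The product rule in \eqref{eq:rec} now gives $|D^p\tau_{j+1}|\le Cs_j\ell_j\,\ell_j^{-p}$, which proves the claim.

For $j=k+1$, \eqref{eq:der} reads $|D^p\theta_{i_k}|\le C\gamma\rho^{1-p/m}$. Hence $\theta\in\Theta_m(\rho)$ if $\gamma$ is small enough. We also obtain
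\begin{equation}\label{eq:c2}
\|\tau_{j+1}\|_{C^2}\le Cs_{j+1}\ell_j^{-2}=Cs_j/\ell_j\le C\gamma\qquad(1\le j\le k).
\end{equation}

\emph{Step 4: the perceived equilibrium.} We show by backward induction that, at every history, the perceived game of stage $j$ has the unique equilibrium $\psi_j(h^j)$, and that the resulting outcome is
\begin{equation}\label{eq:out}
\tilde\Phi_j(h^j)=\Phi_{j+1}\big(h^j,\psi_j(h^j)\big).
\end{equation}
Thus stage $j$ departs from honest play, and all later stages answer it honestly.

Extend \eqref{eq:stake} by setting $P_{i_k}^{k+1}(w,\tau)=U_{i_k}(w)+\tau$, and $P_i^{k+1}(w,\tau)=U_i(w)$ for the other $i\in S_k$. This agrees with $E_{k+1}=1$. The perceived utility of $i\in S_j$ in its stage game is
\[
\tilde u_i(h^{j+1})=P_i^{j+1}\big(h^{j+1},\tau_{j+1}(h^{j+1})\big).
\]
For $j=k$ this is the definition of the lie, and for $j<k$ it follows from \eqref{eq:out} for $j+1$.

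The function $P_i^{j+1}$ is smooth, does not depend on $\rho$, and equals $u_i$ at $\tau=0$. So \eqref{eq:c2} gives $\|\tilde u_i-u_i\|_{C^2}\le C\gamma$. Fix $\gamma$ so small that Step 3 applies and, at every stage, this bound makes the perceived pseudogradient $\tilde F_j$ strongly monotone with constant $\mu/2$. By \eqref{eq:target} and \eqref{eq:tilt},
\[
\tilde F_j\big(h^j,\psi_j(h^j)\big)=F_j\big(h^j,\psi_j(h^j)\big)-\tau_j(h^j)\,e_{i_j}=0 .
\]
Hence the interior point $\psi_j(h^j)$ is the unique equilibrium. For $j=k$, \eqref{eq:out} is immediate. For $j<k$, we have $\tau_{j+1}=0$ at $(h^j,\psi_j(h^j))$, so $\psi_{j+1}=\phi_{j+1}$ there, and \eqref{eq:out} for $j+1$ gives \eqref{eq:out} for $j$. This completes the induction and proves (b).

Property (c) holds because $\tau_2(x,\psi_1(x))=0$ and, by \eqref{eq:rec}, $\tau_2$ is a factor of $\tau_{k+1}$. Finally, by \eqref{eq:out}, the unique outcome after $x^*$ gives the defender
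\[
P_X^1\big(x^*,\tau_1(x^*)\big)=V^*+|E_1(x^*)|\,s_1+O(s_1^2).
\]
Since $s_1=\gamma\rho^{\alpha_k}$ and $E_1(x^*)\ne0$, the lower bound follows. \hfill$\square$

\section{Proof of Theorem~\ref{th:three}}\label{ap:three}

All estimates below are uniform in $(x,y)$, by compactness.

\emph{Step 1: local expansions.} Put $v=\bz-\phi_2(x,y)$ and $\Lambda=\operatorname{diag}(M_{11},\dots,M_{NN})$. Since $\phi_2$ is interior, the implicit function theorem shows that $r=(r_i)$ is smooth for small $v$, with $r=\Lambda^{-1}Mv+O(\|v\|^2)$. By the inverse function theorem, $\bz\mapsto r$ is injective on a ball of fixed radius around $\phi_2$, and the image contains a ball of fixed radius around $0$. The inverse is smooth in $(x,y,r)$ and satisfies $v=M^{-1}\Lambda r+O(\|r\|^2)$. On this ball, Taylor's formula gives
\begin{align}
R_i&=\tfrac12\big(M_{ii}+O(\|v\|)\big)r_i^2,\label{eq:regret}\\
U_Y(x,y,\bz)&=u_Y(x,y)+\sum_iM_{ii}\nu_ir_i+O(\|v\|^2).\label{eq:uy}
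\end{align}
For a given $x$, write
\[
t=y-\phi_1(x),\qquad A=2\kappa(x)\sqrt\rho,\qquad T=\sqrt{4A/q(x)} .
\]
Then $T=O(\rho^{1/4})$ and $|a(x)|T=\Gamma(x)\rho^{1/4}$. Whenever $t=O(\rho^{1/4})$ and $v=O(\sqrt\rho)$, we have
\begin{align}
u_Y(x,y)-u_Y(x,\phi_1(x))&=-\tfrac12q(x)t^2+O(|t|\sqrt\rho),\label{eq:loss}\\
U_X(x,y,\bz)&=\hat U(x)+a(x)t+O(\sqrt\rho).\label{eq:ux}
\end{align}

\emph{Step 2: upper bound.} Fix $x$, a lie $\theta\in\Theta_0(\rho)$, and a perceived equilibrium after $x$. After every $y$, the attackers' reply has $R_i\le2\rho$, and $v=O(\sqrt\rho)$ by Lemma~\ref{le:sqrt}. By \eqref{eq:regret}, $|r_i|\le2\sqrt{\rho/M_{ii}}+O(\rho)$. By \eqref{eq:uy} and the Lipschitz continuity of $\kappa$, the insider's perceived utility from $y$ differs from $u_Y(x,y)$ by at most
\[
2\kappa(x,y)\sqrt\rho+O(\rho)\le A+O(|t|\sqrt\rho+\rho).
\]
This is $O(\sqrt\rho)$, so the insider's choice has $t=O(\rho^{1/4})$ by Lemma~\ref{le:sqrt}. Comparing that choice with $t=0$ and using \eqref{eq:loss}, we get $t^2\le T^2+O(|t|\sqrt\rho+\rho)$. Hence $|t|\le T+O(\sqrt\rho)$. By \eqref{eq:ux}, the defender receives at most $\hat U(x)+\Gamma(x)\rho^{1/4}+O(\sqrt\rho)$. This bounds $V_0^{\rm S}(\rho)$ from above by \eqref{eq:three}.

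\emph{Step 3: the attackers under Algorithm~\ref{alg}.} If the algorithm stops in line 2, then $\Gamma(x^\circ)\rho^{1/4}=O(\sqrt\rho)$, and honest play secures \eqref{eq:three}. Assume from now on that $T\ge K_2\sqrt\rho$ at $x^\circ$.

Each $\theta_i$ is continuous, and $|\theta_i|\le\rho$ because $R_i\ge0$. The function $\bar U_i=U_i+R_i$ does not depend on $z_i$, and
\begin{equation}\label{eq:perc}
U_i+\theta_i=\bar U_i+\min\Big\{\rho-R_i,\ -\rho+\frac{\rho^2}{1+(r_i-p_i)^2}\Big\}.
\end{equation}
Let $\psi(x,y)$ be the solution of $r=p(x,y)$ given by Step 1. It is continuous. Choose $C_0$, independent of $K_1$ and $K_2$, so that for small $\rho$ the ball $\|v\|\le C_0\sqrt\rho$ contains $\psi$ and, by Lemma~\ref{le:sqrt}, every perceived equilibrium of the attackers.

For $\bz$ in this ball, the action $b_i+p_i$ is feasible. By \eqref{eq:regret}, its loss is at most
\[
2\rho(1-K_1\sqrt\rho)^2(1+C\sqrt\rho)\le2\rho-\rho^2,
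\]
if $K_1\ge C+1$ and $\rho$ is small. At this action, the minimum in \eqref{eq:perc} equals $-\rho+\rho^2$. At every other action it is smaller. So $b_i+p_i$ is the unique perceived best response, and a point of the ball is an equilibrium exactly when $r=p$. Hence $\psi(x,y)$ is the attackers' unique perceived equilibrium at every $(x,y)$.

\emph{Step 4: the insider under Algorithm~\ref{alg}.} Fix $K_1$ as above and let $x=x^\circ$. The insider maximizes the continuous function
\[
W(y)=U_Y\big(x,y,\psi(x,y)\big)-u_Y(x,\phi_1(x)),
\]
so $\Out(x^\circ,\theta)\ne\emptyset$. Substituting $r=p$ in \eqref{eq:uy} gives, for every $y$,
\[
W(y)=u_Y(x,y)-u_Y(x,\phi_1(x))+A\beta(y)+O(|t|\sqrt\rho+\rho),
\]
with a constant independent of $K_2$. If $|y-y^\circ|\ge\sqrt\rho$, then $\beta(y)=-1$, and strong concavity gives
\[
W(y)\le-\tfrac12\mu t^2-A+C(|t|\sqrt\rho+\rho)\le-A+C_1\rho .
\]
Put $t^\circ=y^\circ-\phi_1(x)$. The point $y^\circ$ is feasible for small $\rho$, and $\beta(y^\circ)=1$. Since $|t^\circ|\le T$ and $\rho\le T\sqrt\rho$, \eqref{eq:loss} gives
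\[
W(y^\circ)\ge-\tfrac12q(x)(t^\circ)^2+A-C_2T\sqrt\rho .
\]
Now $2A=q(x)T^2/2$ and $T^2-(t^\circ)^2\ge K_2T\sqrt\rho$. For $|y-y^\circ|\ge\sqrt\rho$, it follows that
\[
W(y^\circ)-W(y)\ge\big(\tfrac12\mu K_2-C_1-C_2\big)T\sqrt\rho ,
\]
which is positive for a large enough constant $K_2$. Every optimal choice of the insider therefore lies within $\sqrt\rho$ of $y^\circ$. By \eqref{eq:ux}, every outcome in $\Out(x^\circ,\theta)$ gives the defender
\[
\hat U(x^\circ)+|a(x^\circ)|T+O(\sqrt\rho)=\max_x\big\{\hat U(x)+\Gamma(x)\rho^{1/4}\big\}+O(\sqrt\rho).
\]
This bounds $V_0^{\rm W}(\rho)$ from below by \eqref{eq:three}. Since $V_0^{\rm W}\le V_0^{\rm S}$, the proof is complete. \hfill$\square$

\end{document}
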